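\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mix}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Ot}{\widetilde O}
\newcommand{\R}{\mathbb R}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ent}{Ent}

\title{A Path-Following Algorithm for Computing Rate-Distortion-Perception
Functions to High Accuracy in $\Ot((M+N)^{5/2})$ Arithmetic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The information Rate-Distortion-Perception (RDP) function is the least rate
compatible with a distortion constraint and a constraint on the reconstruction
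distribution. Chen, Chen, Niu and Wu compute it with error $O(1/n)$ after $n$
outer iterations, each of which solves an inner optimization problem exactly. We
give a randomized algorithm whose total cost is polylogarithmic in the inverse
error. For alphabets of sizes $M$ and $N$, any feasible pair of constraints, and
perception measured by Kullback--Leibler divergence, total variation or an
unregularized Wasserstein cost, it reaches accuracy $\varepsilon$ in
$\Ot(\sqrt{M+N})$ iterations and $\Ot((M+N)^{5/2})$ operations, inner steps
included. Operations are counted in exact real arithmetic with fast matrix
multiplication, and $\Ot$ hides powers of the logarithms of the alphabet sizes,
the magnitude of the data and $1/\varepsilon$. The output channel meets both
constraints to within $\varepsilon$, and meets them exactly if a margin of strict
feasibility is supplied. For alphabets of comparable size, the best earlier
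high-accuracy bound known to us is cubic.
\end{abstract}

\section{Introduction}

Lossy compression is judged by its rate, by its distortion, and by how closely
the distribution of its output resembles that of the source. Blau and Michaeli
\cite{BM} expressed this trade-off through the information
Rate-Distortion-Perception (RDP) function. Without the perception constraint it
is the rate-distortion function, for which the Blahut--Arimoto algorithm is
available \cite{Bl}. With the reconstruction distribution fixed it is an entropic
transport problem, for which the Sinkhorn algorithm is available. The recent
survey \cite{CK} names efficient computation between these two extremes as a
largely unfinished task.

Existing RDP algorithms mostly alternate between blocks of variables. A
Sinkhorn-type scheme was proposed in \cite{WBM}. Serra, Stavrou and Kountouris
\cite{SSK} treated $f$-divergences at fixed Lagrange multipliers and proved
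asymptotically exponential convergence under additional conditions, with a rate
that depends on the instance. The closest work is that of Chen, Chen, Niu and Wu
\cite{CCNW}, whose IAS-II algorithm has error $O(1/n)$ after $n$ outer iterations
for the Kullback--Leibler (KL) divergence, the total variation (TV) distance and
the Wasserstein metric. Their theorem assumes exact inner solutions and gives no
rate for the inner loop. For the last two measures it concerns an
entropy-regularized problem. Once the regularization is reduced to the target
accuracy $\varepsilon$, the guarantee calls for about $1/\varepsilon$ outer
iterations.

General methods leave a gap as well. Write $K=M+N$ for the sum of the alphabet
sizes. First-order methods cannot improve on $1/n$ for general entropy-smooth
objectives in high dimension \cite{AO}. The standard interior-point formulation
has one exponential cone for each pair of letters, and takes $\Ot(\sqrt{MN})$
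iterations, each of cost at least $MN$ \cite{NN}. The cutting-plane method of
\cite{JLSW}, applied to the dual, takes $\Ot(K)$ iterations and $\Ot(K^3)$
operations. Almost-linear-time flow algorithms \cite{Flow} cover transport and
matrix scaling. They require a convex cost on each edge, whereas mutual
information contains the concave terms $-r_j\log r_j$ of the reconstruction
distribution.

In this paper we prove that, for all three perception measures, $\Ot(\sqrt K)$
iterations of amortized cost $\Ot(K^2)$ suffice (Theorem~\ref{thm:main}). In terms
of an iteration budget $n$, the error $O(1/n)$ is replaced by
\[
 K\rho\,\exp\bigl(-(n/\sqrt K)^{1/C}\bigr)
 \qquad\text{for } n\ge\sqrt K\log^C(2K\rho),
\]
where $\rho$ bounds the data and $C$ is an absolute constant. This quantity bounds
both the excess rate and the violation of the constraints. No inner problem is
assumed solved, and there is no nondegeneracy assumption. The algorithm is
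randomized, and its cost is counted in real arithmetic with fast matrix
multiplication. When $M$ and $N$ are comparable, the bound improves on the cubic
bounds by $\sqrt K$, up to logarithms. It improves on the guarantee of \cite{CCNW}
for $\varepsilon$ below roughly $K^{-1/2}$, even if each inner problem there is
charged only one pass over the data.

The method is a weighted interior-point method, and it draws on several earlier
ideas. The dual extends the geometric-programming dual of the rate-distortion
function \cite{CB}. Lewis-weight barriers, the mixed norm used to analyze them,
and the corresponding bounds for linear programs are due to Lee and Sidford
\cite{LS15,LS19}. Regularized and block Lewis weights appear in \cite{vdB,MO},
and a volumetric barrier for quadratic constraints in \cite{An}. We use the
notions of compatibility with a barrier \cite{NN} and of Frobenius-norm stability
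of Hessians \cite{LLV}. We also use batched updates \cite{CLS,LV}, block BFGS
corrections \cite{GGR}, and the idea of estimating changes in leverage scores
\cite{LSW,JLSW}.

The linear programming results do not apply directly, because each reconstruction
letter contributes a nonlinear constraint whose Hessian has rank $M$ and changes
at every step. We give a block weight to each such constraint and an individual
weight to each of its exponents. The resulting barrier has parameter $\Ot(K)$,
and its metric moves slowly in Frobenius norm. We then show that this slow motion
is enough to perform all the linear algebra at amortized cost $\Ot(K^2)$.

Section~\ref{sec:rdp} defines the problem and the cost model.
Section~\ref{sec:alg} gives the dual constraints for each perception measure and
states the algorithm. Section~\ref{sec:conv} analyzes the barrier, the inner steps
and the outer iteration, in that order. Section~\ref{sec:concl} concludes.

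\section{The RDP functions}\label{sec:rdp}

Let $\bm p$ be a distribution on $M$ source letters, and let $d_{ij}\ge0$ be the
distortion between source letter $i$ and reconstruction letter $j\le N$. A channel
$\bm w$ is a row-stochastic $M\times N$ matrix. Its reconstruction distribution is
$r_j=\sum_ip_iw_{ij}$, and its rate is
$I(\bm w)=\sum_{i,j}p_iw_{ij}\log(w_{ij}/r_j)$. We write $\Ent(\bm p)$ for the
entropy of $\bm p$. Logarithms are natural.

\begin{definition}[The information RDP function]
For a perception measure $d(\cdot,\cdot)$,
\[
 R(D,P)=\min\Bigl\{I(\bm w):\ \sum_{i,j}p_iw_{ij}d_{ij}\le D,\quad
 d(\bm p,\bm r)\le P\Bigr\}.
\]
The pair $(D,P)$ is \emph{feasible} if some channel meets both constraints.
\end{definition}

The perception measure is either the KL divergence $\sum_jp_j\log(p_j/r_j)$, with
$M=N$, or the Wasserstein cost $\min_{\bm\Pi}\sum_{i,j}\Pi_{ij}c_{ij}$. In the
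latter, $c_{ij}\ge0$ is arbitrary and $\bm\Pi$ ranges over the couplings of
$\bm p$ and $\bm r$.

\begin{remark}
The choice $c_{ij}=\mathbf 1_{i\ne j}$ gives the TV distance, which therefore
needs no separate treatment.
\end{remark}

Let $\rho\ge2$ bound $D$, $P$ and all $d_{ij}$ and $c_{ij}$. Let
$0<\varepsilon\le1/2$, and put
\[
 K=M+N,\qquad L=\log(K\rho/\varepsilon).
\]
The notation $\Ot(\cdot)$ hides a fixed power of $L$. Arithmetic operations,
comparisons, square roots, $\exp$, $\log$, and draws of a random sign or a
standard Gaussian have unit cost. We fix $\omega=2.4$, so that $k\times k$
matrices can be multiplied in $O(k^\omega)$ operations \cite{CW}. By block
recursion, the same bound holds for the inverse and the Cholesky factor of a
positive definite matrix. Splitting into $k\times k$ blocks shows that, for
$k\le q$,
\begin{equation}\label{eq:mm}
 \text{a matrix product with dimensions $q,q,k$, in any order, costs }
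 O(q^2k^{\omega-2}).
\end{equation}

\section{The path-following algorithm}\label{sec:alg}

The algorithm works with the dual variable
\[
 \y=(\bm f,\bm b,\bm g,\lambda,\gamma)\in\R^M\times\R^N\times\R^M\times\R\times\R
 =\R^q,\qquad q=O(K).
\]
Define an objective vector $\bm o$ and affine functions $s_{ij}$ by
\[
 \ip{\bm o}{\y}=\ip{\bm p}{\bm f+\bm g}-\lambda D-\gamma P,\qquad
 s_{ij}(\y)=1-f_i-b_j+\lambda d_{ij}.
\]
The perception measure enters only through conditions on $(\bm b,\bm g,\gamma)$.
They ensure that, for every distribution $\bm r$,
\begin{equation}\label{eq:perc}
 \ip{\bm r}{\bm b}\ge\ip{\bm p}{\bm g}-\gamma\,d(\bm p,\bm r).
\end{equation}

\subsection{KL divergence case}
The conditions are
\begin{equation}\label{eq:kl}
 \gamma>0,\qquad b_j>0,\qquad \gamma+\gamma\log(b_j/\gamma)-g_j>0
 \quad\text{for all }j.
\end{equation}
Inequality \eqref{eq:perc} follows from $t\ge1+\log t$ at $t=r_jb_j/(\gamma p_j)$.
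We set
\[
 F_0(\y)=-\sum_j\Bigl[\log\bigl(\gamma+\gamma\log(b_j/\gamma)-g_j\bigr)
 +\log b_j+\log\gamma\Bigr].
\]
Up to a linear change of variables, each summand is the standard
$3$-self-concordant barrier of the exponential cone \cite[Chapter~5]{Nes}. Let
$E_j$ be its Hessian, which has rank $3$, and write
$\|\bm h\|_{E}^2=\bm h^TE\bm h$. We use three consequences of self-concordance.
The derivative of the summand along $\bm h$ is at most $\sqrt3\|\bm h\|_{E_j}$ in
absolute value. The derivative of $E_j$ along $\bm h$ lies between
$\pm2\|\bm h\|_{E_j}E_j$. A step with $\|\bm h\|_{E_j}<1$ preserves the $j$th
condition in \eqref{eq:kl}.

\subsection{Wasserstein distance case}
The conditions are affine:
\begin{equation}\label{eq:w}
 \gamma>0,\qquad b_j-g_i+\gamma c_{ij}>0\quad\text{for all }i,j.
\end{equation}
Summing them against an optimal coupling gives \eqref{eq:perc}. We set $F_0=0$.

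In both cases we obtain lower bounds on the RDP function.

\begin{lemma}\label{lem:dual}
Suppose that $\lambda\ge0$, that $\sum_ie^{1-s_{ij}}\le1$ for all $j$, and that
\eqref{eq:kl} or \eqref{eq:w} holds, according to the perception measure. Then
$\Ent(\bm p)+\ip{\bm o}{\y}\le R(D,P)$.
\end{lemma}
\begin{proof}
Let $\bm w$ meet both constraints. Gibbs' inequality in each column gives
\[
 I(\bm w)-\Ent(\bm p)=\sum_{i,j}p_iw_{ij}\log\frac{p_iw_{ij}}{r_j}
 \ge\sum_{i,j}p_iw_{ij}(1-s_{ij})
 \ge\ip{\bm p}{\bm f}+\ip{\bm r}{\bm b}-\lambda D .
\]
Now apply \eqref{eq:perc}.
\end{proof}

\subsection{The barrier and the iteration}

\paragraph{The domain.}
Let $U=e^{C_0L}$, with $C_0$ a large absolute constant, and put
\[
 \varphi(s)=e^{1-s}+U^{-5}/s,\qquad \zeta=\log\varphi'',\qquad
 \xi_j(\y)=1-\sum_i\varphi(s_{ij}(\y)).
\]
The small polynomial tail ensures that, for some $\beta=O(\log U)$ and all $s>0$,
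\begin{equation}\label{eq:zeta}
 0\le-\zeta'(s)\le\beta/s,\qquad 0\le\zeta''(s)\le\beta^2/s^2 .
\end{equation}
Indeed, $\varphi''=e^{1-s}+2U^{-5}s^{-3}$ is a sum of decreasing log-convex
functions, which gives the lower bounds. Choose $s_0=O(\log U)$, $s_0\ge1$, with
$s^5e^{1-s}\le U^{-5}$ for $s\ge s_0$. Treating $s\le s_0$ and $s\ge s_0$
separately gives $s|\varphi'''|\le(s_0+4)\varphi''$ and
$s^2\varphi''''\le(s_0^2+13)\varphi''$. Since $\zeta''\le\varphi''''/\varphi''$,
we may take $\beta=s_0+4$.

The \emph{affine constraints} are $s_{ij}>0$, $\lambda>0$, $\gamma>0$,
$U\pm y_k>0$ for $k\le q$, and, in the Wasserstein case, the remaining
inequalities in \eqref{eq:w}. Write each as $s_e(\y)>0$, with gradient $\bm a_e$.
Every $\bm a_e$ has at most three nonzero entries. Let $\mathcal Y$ be the open
convex set defined by the affine constraints, by $\xi_j>0$ for all $j$, and, in
the KL case, by \eqref{eq:kl}. On $\mathcal Y$ we have $s_{ij}>1$, and
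Lemma~\ref{lem:dual} applies. All constraint functions are at least $1/2$ at the
point
\[
 \y^\circ:\qquad f_i=-1-\log(4M),\quad b_j=1,\quad g_i=0,\quad\lambda=\gamma=1 .
\]

\paragraph{Rows and blocks.}
Form an $m\times q$ matrix $A$, with $m=O(K^2)$, whose rows are partitioned into
blocks $B$ of two kinds.
\begin{itemize}
\item Each affine constraint gives a row $\bm a_e$ that is a block by itself. For
 it we put $\theta_B=1/m$ and $\psi_B(\y)=z_e(\y)=-2\log s_e(\y)$.
\item Each letter $j$ gives a block $B_j$ containing a second copy of the $M$ rows
 $\bm a_{ij}$. For it we put $\theta_B=1$ and $\psi_B(\y)=-\log\xi_j(\y)$, and
 for its rows $z_e(\y)=\psi_B(\y)+\zeta(s_e(\y))$.
\end{itemize}
The box constraints give $A$ full column rank and $m\ge2q\ge10$. Let $J$ be the
map that copies a value from each block to all rows of that block, and let
$\alpha=1/\log m\le1/2$.

\paragraph{The barrier.}
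For $\z\in\R^m$, let $G(\z)=A^T\diag(e^{\z})A$. Let $Q(\z)$ be the orthogonal
projection onto the range of $\diag(e^{\z/2})A$. Its diagonal $\bm\sigma(\z)$ is
the vector of \emph{leverage scores}, which are positive and sum to $q$. Define
\begin{align}
 \Lambda(\z)&=\max_{\bm u}\Bigl\{\log\det G\bigl(\z+(1-\alpha)J\bm u\bigr)
 +(1-\alpha)\sum_B(\theta_Bu_B-e^{u_B})\Bigr\},\label{eq:Lambda}\\
 F(\y)&=\Lambda(\z(\y))+\sum_B\theta_B\psi_B(\y)+F_0(\y).\notag
\end{align}
Lemma~\ref{lem:weights} will show that the maximizer $\bm u(\z)$ is the fixed
point of
\begin{equation}\label{eq:T}
 T_{\z}(\bm u)_B=\log\Bigl(\theta_B+\sum_{e\in B}
 \sigma_e\bigl(\z+(1-\alpha)J\bm u\bigr)\Bigr).
\end{equation}
At this fixed point write $\Omega_B=e^{u_B}$, $\Omega_j=\Omega_{B_j}$ and
$\bm\tau=\bm\sigma(\z+(1-\alpha)J\bm u)$. Then
\begin{equation}\label{eq:grad}
 \nabla F=\sum_e\tau_e\nabla z_e+\sum_B\theta_B\nabla\psi_B+\nabla F_0 .
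\end{equation}
With $\bm n_j=-\nabla\xi_j/\xi_j$, our substitute for the Hessian is
\[
 H(\y,\bm u)=G\bigl(\z(\y)+(1-\alpha)J\bm u\bigr)
 +\sum_je^{u_{B_j}}\bm n_j\bm n_j^T+\nabla^2F_0(\y).
\]
We write $H(\y)$ when $\bm u=\bm u(\z(\y))$.

\paragraph{The iteration.}
Algorithm~\ref{alg} follows the minimizer of $F-\ip{\bm\ell}{\cdot}$ as $\bm\ell$
changes. It uses $\eta_1=L^{-C_1}$ and $\eta_2=L^{-C_2}$, where the absolute
constants $C_0,C_1,C_2$ are chosen large in this order. It keeps estimates
$\hat{\bm u}$ and $\hat{\bm\tau}$. To \emph{refresh} them means to apply
\eqref{eq:T} to $\hat{\bm u}$ a total of $\lceil1/\eta_2\rceil$ times, using the
leverage-score estimates of Lemma~\ref{lem:lev} with accuracy $\eta_2$, and to
take the last of these estimates as $\hat{\bm\tau}$. We write $\widehat\nabla F$
for \eqref{eq:grad} with $\hat{\bm\tau}$ in place of $\bm\tau$.

\begin{algorithm}[ht]
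\caption{Weighted path following for the RDP function}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\y\gets\y^\circ$. Initialize $\hat{\bm u},\hat{\bm\tau}$ as in the
 proof of Theorem~\ref{thm:path}. Set $\bm\ell\gets\widehat\nabla F(\y)$.
\REPEAT
\STATE Advance $\bm\ell$ by one step of this schedule: multiply by
 $1-\eta_2/\sqrt K$ until $\|\bm\ell\|_2\le\eta_2/(U\sqrt m)$; switch to the
 positive multiple of $\bm o$ of norm $\eta_2/(U\sqrt m)$; multiply by
 $1+\eta_2/\sqrt K$, stopping at $U^4\bm o$.
\STATE Update $Z$ so that $Z^TH(\y,\hat{\bm u})Z$ has spectrum in $[1/e,e]$
 (Lemma~\ref{lem:inv}).
\FOR{$\lceil1/\eta_2\rceil$ steps}
\STATE $\y\gets\y-\eta_1ZZ^T(\widehat\nabla F(\y)-\bm\ell)$; refresh
 $\hat{\bm u},\hat{\bm\tau}$.
\ENDFOR
\UNTIL{the schedule is complete}
\STATE Repeat line 6 a further $\Ot(1)$ times, with exact leverage scores and
 $\Ot(1)$ applications of \eqref{eq:T} in each refresh.
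\STATE Set $\hat x_{ij}\gets e^{\hat u_{B_j}+1-s_{ij}}/(U^4\xi_j)$ and
 $w_{ij}\gets(1-U^{-1/4})\,\hat x_{ij}/\sum_k\hat x_{ik}+U^{-1/4}/N$.
\RETURN $\bm w$ and $\underline R=\Ent(\bm p)+\ip{\bm o}{\y}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

We write $X\lesssim Y$ if $X\le L^CY$ for an absolute constant $C$ that does not
depend on $C_1$ or $C_2$. For matrices this refers to the semidefinite order. For
a positive vector $\bm\sigma$ indexed by rows or by blocks, put
\[
 \|\bm v\|_{\bm\sigma}^2=\sum_e\sigma_ev_e^2,\qquad
 \mix{\bm v}_{\bm\sigma}=\|\bm v\|_\infty+\frac4\alpha\|\bm v\|_{\bm\sigma}.
\]
The \emph{distance} between two positive definite matrices is the infimum of
$\int\|H^{-1/2}\dot HH^{-1/2}\|_F$ over piecewise smooth paths joining them. Two
matrices at distance $\delta$ agree within a factor $e^\delta$ in the semidefinite
order.

\subsection{The barrier}

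Let $\Sigma=\diag(\bm\sigma)$ and $\mathcal L=\Sigma-Q\circ Q$, where $\circ$ is
the entrywise product. Direct differentiation shows that $\log\det G(\z)$ has
gradient $\bm\sigma$ and Hessian $\mathcal L$. The matrix $Q\circ Q$ is positive
semidefinite and entrywise nonnegative, with row sums $\bm\sigma$. Hence
$0\preceq\mathcal L\preceq\Sigma$. By Cauchy--Schwarz and
$Q_{ee'}^2\le\sigma_e\sigma_{e'}$, we also have
$\|\Sigma^{-1}(Q\circ Q)\bm v\|_\infty\le\|\bm v\|_{\bm\sigma}$. The derivative
$\Sigma^{-1}\mathcal L\bm v$ of $\log\bm\sigma$ along $\bm v$ therefore satisfies
\begin{equation}\label{eq:dsigma}
 \|\Sigma^{-1}\mathcal L\bm v\|_\infty\le2\|\bm v\|_\infty,\qquad
 \mix{\Sigma^{-1}\mathcal L\bm v}_{\bm\sigma}\le(1+\alpha/4)\mix{\bm v}_{\bm\sigma}.
\end{equation}
With $V=\diag(\bm v)$, the derivative of $Q$ along $\bm v$ is
$\frac12[(I-Q)VQ+QV(I-Q)]$, and $\|VQ\|_F=\|\bm v\|_{\bm\sigma}$. Thus
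\begin{equation}\label{eq:dQ}
 \|\dot Q\|_F\le\|\bm v\|_{\bm\sigma},\qquad
 \|G^{-1/2}\dot GG^{-1/2}\|_F=\|QVQ\|_F\le\|\bm v\|_{\bm\sigma}.
\end{equation}

\begin{lemma}\label{lem:weights}
The maximizer $\bm u(\z)$ in \eqref{eq:Lambda} is the unique fixed point of
$T_{\z}$. It is smooth in $\z$, and $1/e\le\Omega_B^\alpha\le e$. Moreover:
\begin{enumerate}
\item[(a)] On the ball $\mix{\bm u-\bm u(\z)}_{\bm\Omega}\le\alpha/16$, the map
 $T_{\z}$ contracts $\mix{\cdot}_{\bm\Omega}$ by the factor $1-\alpha/2$.
\item[(b)] The derivative of $\bm u(\z)$ along $\bm v$ satisfies
 $\mix{\dot{\bm u}}_{\bm\Omega}\le(2/\alpha)\mix{\bm v}_{\bm\tau}$.
\item[(c)] $\nabla\Lambda=\bm\tau$ and
 $0\preceq\nabla^2\Lambda\preceq\diag(\bm\tau)/\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the variables $e^{u_B}$, the objective in \eqref{eq:Lambda} is strictly
concave, because $t^{1-\alpha}$ is concave and $\log\det$ is concave and
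increasing. It tends to $-\infty$ at infinity and at the boundary of the orthant.
So it has exactly one critical point, and the critical point equation is
$\bm u=T_{\z}(\bm u)$. This equation gives $1/m\le\Omega_B\le q+1\le m$, and hence
the bound on $\Omega_B^\alpha$.

At an arbitrary $\bm u$, let $\bm\sigma$ be the scores in \eqref{eq:T}, and put
$\tilde\Omega_B=\theta_B+\sum_{e\in B}\sigma_e$. Let
$(W\bm v)_B=\sum_{e\in B}\sigma_ev_e/\tilde\Omega_B$. The maps $J$ and $W$ have
norm at most one between $\mix{\cdot}_{\tilde{\bm\Omega}}$ and
$\mix{\cdot}_{\bm\sigma}$. The Jacobian of $T_{\z}$ is
$(1-\alpha)W\Sigma^{-1}\mathcal LJ$. By \eqref{eq:dsigma}, its norm for
$\mix{\cdot}_{\tilde{\bm\Omega}}$ is at most $1-3\alpha/4$.

On the ball in (a), \eqref{eq:dsigma} shows that $\tilde\Omega_B/\Omega_B$ lies
between $e^{-\alpha/8}$ and $e^{\alpha/8}$. As
$(1-3\alpha/4)e^{\alpha/8}\le1-\alpha/2$, we obtain (a). The derivative of
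$T_{\z}$ in $\z$ is $W\Sigma^{-1}\mathcal L$. The implicit function theorem then
gives smoothness and (b), with the constant $(1+\alpha/4)/(3\alpha/4)\le2/\alpha$.

The function $\Lambda$ is a maximum of convex functions of $\z$, and its gradient
is $\bm\tau$ by the envelope theorem. Its second derivative along $\bm v$ is
\[
 \max_{\bm\delta}\Bigl\{\|\bm v+(1-\alpha)J\bm\delta\|_{\mathcal L}^2
 -(1-\alpha)\|\bm\delta\|_{\bm\Omega}^2\Bigr\}
 \le\sum_e\tau_e\max_{t\in\R}\bigl\{(v_e+(1-\alpha)t)^2-(1-\alpha)t^2\bigr\}
 =\frac{\|\bm v\|_{\bm\tau}^2}{\alpha}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $\y\in\mathcal Y$ and $H=H(\y)$.
\begin{enumerate}
\item[(a)] $H\lesssim\nabla^2F\lesssim H$ and $H\succeq I/(4mU^2)$.
\item[(b)] $\|\nabla F\|_{H^{-1}}\lesssim\sqrt K$.
\item[(c)] For derivatives along any $\bm h$ with $\|\bm h\|_H\le1$,
\[
 |\dot s_e|/s_e,\quad|\dot\xi_j|/\xi_j,\quad\mix{\dot\z}_{\bm\tau},\quad
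 \mix{\dot{\bm u}}_{\bm\Omega},\quad\|H^{-1/2}\dot HH^{-1/2}\|_F\ \lesssim\ 1 .
\]
\item[(d)] If $\mix{\hat{\bm u}-\bm u(\z(\y))}_{\bm\Omega}=\delta\le1$, then
 $H(\y,\hat{\bm u})$ is at distance $O(\delta)$ from $H$.
\end{enumerate}
Consequently, for some $\delta_0\gtrsim1$ independent of $\y$, the ball
$\|\y'-\y\|_H\le\delta_0$ lies in $\mathcal Y$. On this ball $H(\y')$ is within a
factor $2$ of $H$, and at distance $\lesssim\|\y'-\y\|_H$ from it.
\end{lemma}
\begin{proof}
Write the first term of $H$ as $G=\sum_e\varpi_e\bm a_e\bm a_e^T$, so that
$\tau_e=\varpi_e\bm a_e^TG^{-1}\bm a_e$. For a singleton block,
$\varpi_e=\Omega_B^{1-\alpha}/s_e^2$ and $\tau_e\le\Omega_B$. Hence
$\bm a_e^TG^{-1}\bm a_e\le3s_e^2$. This inequality holds for every row, since each
row of $B_j$ is a copy of a singleton row. For $\|\bm h\|_H\le1$ it gives
\begin{equation}\label{eq:key}
 (\dot s_e/s_e)^2\le3,\qquad
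 \sum_e\tau_e(\dot s_e/s_e)^2\le3\sum_e\varpi_e\dot s_e^2\le3 .
\end{equation}
Next, $\dot\xi_j/\xi_j=-\ip{\bm n_j}{\bm h}$,
$\sum_j\Omega_j\ip{\bm n_j}{\bm h}^2\le1$, and
$\Omega_j=1+\sum_{e\in B_j}\tau_e$. With \eqref{eq:zeta}, \eqref{eq:key} and
Lemma~\ref{lem:weights}(b), these facts prove the first four bounds in (c).

Put $X_j=\sum_i\varphi''(s_{ij})\bm a_{ij}\bm a_{ij}^T/\xi_j$. Then
$\nabla^2\psi_{B_j}=\bm n_j\bm n_j^T+X_j$, and block $B_j$ contributes
$\Omega_j^{1-\alpha}X_j$ to $G$. The second derivative of $F$ along $\bm h$ is
\[
 \bm h^T\Bigl(\sum_B\Omega_B\nabla^2\psi_B+\nabla^2F_0\Bigr)\bm h
 +\sum_j\sum_{e\in B_j}\tau_e\zeta''(s_e)\dot s_e^2
 +\dot\z^T\nabla^2\Lambda\,\dot\z .
\]
The first term is within constant factors of $\|\bm h\|_H^2$. The other two are
nonnegative and $\lesssim\|\bm h\|_H^2$, by \eqref{eq:zeta}, \eqref{eq:key} and
Lemma~\ref{lem:weights}(c). The box rows give $H\succeq I/(4mU^2)$. This proves
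(a). For (b), apply Cauchy--Schwarz to the three terms of \eqref{eq:grad}, using
$\sum_e\tau_e=q$, $\sum_B\theta_B\le N+1$, and the gradient bound for the summands
of $F_0$.

We prove the last bound in (c) separately for the three terms of $H$. Since
$G\preceq H$, \eqref{eq:dQ} bounds the contribution of $G$ by
$\|\dot\z+(1-\alpha)J\dot{\bm u}\|_{\bm\tau}\lesssim1$.

The second term is $\Gamma^T\Gamma\preceq H$, where $\Gamma$ has rows
$\sqrt{\Omega_j}\,\bm n_j^T$. Its contribution is at most
$2\|\dot\Gamma H^{-1/2}\|_F$. The $j$th row of $\dot\Gamma$ is the transpose of
\[
 \bigl(\tfrac12\dot u_{B_j}+\ip{\bm n_j}{\bm h}\bigr)\sqrt{\Omega_j}\,\bm n_j
 +\sqrt{\Omega_j}\,X_j\bm h .
\]
Here $\|\sqrt{\Omega_j}\,\bm n_j\|_{H^{-1}}\le1$. Also
$H\succeq\Omega_j^{1-\alpha}X_j$, which gives
$\Omega_j\|X_j\bm h\|_{H^{-1}}^2\le3\bm h^TX_j\bm h$. Because $\Omega_j\ge1$, the
sums over $j$ of $\dot u_{B_j}^2$, $\ip{\bm n_j}{\bm h}^2$ and $\bm h^TX_j\bm h$
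are all $\lesssim1$.

For the third term, write $E_j=R_j^TR_j$ with $R_j$ of size $3\times q$. Then
$\dot E_j=R_j^TY_jR_j$ with $\|Y_j\|\le2\|\bm h\|_{E_j}$. Since
$\sum_jE_j\preceq H$, the contribution is at most
$(\sum_j\|Y_j\|_F^2)^{1/2}\le\sqrt{12}$. This proves (c).

The same computation with $\y$ fixed and only $\bm u$ varying proves (d), because
the scores change by a bounded factor along the segment. The final assertion
follows by integrating (c) along segments from $\y$. In the KL case we also use
that steps with $\|\bm h\|_{E_j}<1$ preserve \eqref{eq:kl}.
\end{proof}

\subsection{The inner steps}

In the next two lemmas, the input at time $t$ may depend on all earlier outputs.
This is allowed because each step uses fresh randomness. Here $\Ot$ also hides
powers of $\log(T/\delta)$. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of
two dividing $t$, and let $t^-=t-2^{\nu(t)}$. Then $t^-=0$ or $\nu(t^-)>\nu(t)$.
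Since $\omega<5/2$,
\begin{equation}\label{eq:dyadic}
 \sum_{t=1}^T\bigl(4^{\nu(t)}\bigr)^{\omega-2}
 \le\sum_{\nu\ge0}\frac T{2^\nu}\,4^{\nu(\omega-2)}=O(T).
\end{equation}

We use one result on randomized subspace iteration. Let $X$ be a positive definite
$q\times q$ matrix, let $2\le k\le q/2$, and let $l$ be odd. Let $\mathcal P$ be
the orthogonal projection onto the range of $X^lY$, where $Y$ is a standard
Gaussian $q\times2k$ matrix. Then
\[
 \mathbb E\|(I-\mathcal P)X^l\|\le9\sqrt q\,\lambda_{k+1}(X)^l,\qquad
 \|(I-\mathcal P)X\|^l\le\|(I-\mathcal P)X^l\|,
\]
where $\lambda_{k+1}$ is the $(k+1)$st largest eigenvalue
\cite[Theorem~1.1 and Proposition~8.6]{HMT}. By Markov's inequality, with
probability at least $1-\delta$,
\begin{equation}\label{eq:hmt}
 \|(I-\mathcal P)X\|\le(9\sqrt q/\delta)^{1/l}\,\lambda_{k+1}(X).
\end{equation}

\begin{lemma}\label{lem:inv}
Let $H_0,\dots,H_T$ be positive definite $q\times q$ matrices, revealed one at a
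time, with consecutive distances at most $1$. Suppose each is given through a
bounded number of sums and products of explicit matrices with $O(q)$ rows and
columns. With probability at least $1-\delta$, one can maintain matrices $Z_t$ such
that $Z_t^TH_tZ_t$ has spectrum in $[1/e,e]$, at total cost
$\Ot(q^\omega+Tq^2)$.
\end{lemma}
\begin{proof}
For $a\ge0$ and positive definite $S$, let
$\Phi_a(S)=\sum_i(|\log\lambda_i(S)|-a)_+^2$. Along a smooth path,
Cauchy--Schwarz gives $|\dot\Phi_a|\le2\sqrt{\Phi_a}\,\|S^{-1/2}\dot SS^{-1/2}\|_F$.
Distance is invariant under congruence. So replacing $H_{t-1}$ by $H_t$ in
$S=Z^THZ$ raises $\sqrt{\Phi_a}$ by at most $1$.

We next describe a correction. Let $V$ have orthonormal columns spanning a
subspace $\mathcal V$. Choose a square matrix $C_V$ with $C_V^T(V^TSV)C_V=I$, and
replace $Z$ by
\[
 Z\bigl(I-V(V^TSV)^{-1}V^TS+VC_VV^T\bigr).
\]
This replaces $S$ by $S^+=VV^T+S-SV(V^TSV)^{-1}V^TS$. The matrix $S^+$ is the
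identity on $\mathcal V$ and a Schur complement on $\mathcal V^\perp$. Hence
\begin{equation}\label{eq:schur}
 S^+|_{\mathcal V^\perp}\preceq S|_{\mathcal V^\perp},\qquad
 (S^+)^{-1}|_{\mathcal V^\perp}=S^{-1}|_{\mathcal V^\perp},
\end{equation}
where the bar denotes compression to a subspace. By the second identity and Cauchy
interlacing, no correction increases any $\Phi_a$.

Let $\Delta=1/(2+\log_2T)$ and $a_\nu=1-\nu\Delta$. Start with $Z_0^TH_0Z_0=I$. We
maintain the invariant that $\Phi_{a_{\nu(t)}}(S)=0$ after time $t$, which implies
the required spectral bound.

At time $t$, put $\nu=\nu(t)$. The potential $\Phi_{a_{\nu+1}}$ vanished after
time $t^-$, so it is now at most $4^\nu$. Thus at most
$k=\lceil4^{\nu+1}/\Delta^2\rceil$ eigenvalues of $S=Z_{t-1}^TH_tZ_{t-1}$ satisfy
$|\log\lambda|>a_\nu-\Delta/2$. If $k>q/4$, recompute $Z_t$ exactly, at cost
$O(q^\omega)=O(q^2k^{\omega-2})$.

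Otherwise, note that the spectrum of $S$ lies in $[e^{-2},e^2]$. A truncated
Neumann series gives a polynomial $S'$ in $S$, of degree $O(\log(2/\Delta))$, that
is within a factor $e^{\Delta/8}$ of $S^{-1}$. Apply \eqref{eq:hmt} independently
to $S$ and $S'$, with failure probability $\delta/(2T)$ each. Take $l=\Ot(1)$
large enough that the prefactor is at most $e^{\Delta/4}$. Let $\mathcal V$ be the
sum of the two ranges, which has dimension $4k$ almost surely. Then
\[
 \|S|_{\mathcal V^\perp}\|\le e^{\Delta/4}e^{a_\nu-\Delta/2}\le e^{a_\nu},\qquad
 \|S^{-1}|_{\mathcal V^\perp}\|
 \le e^{\Delta/8+\Delta/4+\Delta/8}e^{a_\nu-\Delta/2}=e^{a_\nu}.
\]
By \eqref{eq:schur}, the correction restores the invariant.

The matrix $S$ is only ever applied to blocks of $O(k)$ columns. By \eqref{eq:mm},
the step costs $\Ot(q^2k^{\omega-2})$, including orthonormalization. Summing with
\eqref{eq:dyadic} completes the proof.
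\end{proof}

\begin{lemma}\label{lem:lev}
Let $A$ be the matrix of Section~\ref{sec:alg}. Let $\z_0,\dots,\z_T$ be revealed
one at a time, with $\mix{\z_t-\z_{t-1}}_{\bm\sigma(\z_{t-1})}\le1/2$. Let
$0<\eta<1$. With probability at least $1-\delta$, one can compute vectors
$\hat{\bm\sigma}_t$ with
\[
 \mix{\log\hat{\bm\sigma}_t-\log\bm\sigma(\z_t)}_{\bm\sigma(\z_t)}\le\eta
 \quad\text{for all }t,
\]
at total cost $\Ot(q^\omega+Tq^2/\eta^2)$.
\end{lemma}
\begin{proof}
Write $Q_t=Q(\z_t)$ and $G_t=G(\z_t)$. By \eqref{eq:dsigma} and \eqref{eq:dQ},
$\|Q_t-Q_{t-1}\|_F\le1$, and consecutive $G_t$ are at distance at most $1$. Each
$G_t$ can be assembled in $O(m)=O(q^2)$ operations, so Lemma~\ref{lem:inv}
supplies preconditioners $Z_t$, which we store. Exact scores can be read from
$G_t^{-1}$ at cost $O(q^\omega)$. We use them at $t=0$, and whenever the sample
size $k$ below exceeds $q$.

\emph{The sketch.} Apart from $O(q)$ rows, the rows of $A$ form at most three
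families indexed by $(i,j)$. Define a random vector $\bm\pi\in\R^m$ as follows. In
each family put $\pi_{ij}=\pi'_i\pi''_j$, with independent random signs $\pi'_i$
and $\pi''_j$. Give the other rows independent signs. Then
$\mathbb E\bm\pi\bm\pi^T=I$. For each $\bm x$, the variable $\ip{\bm\pi}{\bm x}$ is
a polynomial of degree at most two in independent signs. Its $L^8$ norm is
therefore at most $7\|\bm x\|_2$, by hypercontractivity \cite[Theorem~9.21]{OD}.
For $k$ independent copies, put
$\mathcal N(\bm x)^2=k^{-1}\sum_{l\le k}\ip{\bm\pi_l}{\bm x}^2$. We claim that
\begin{equation}\label{eq:var}
 \mathbb E\bigl[\mathcal N(\bm x)-\mathcal N(\bm x')-\|\bm x\|_2+\|\bm x'\|_2\bigr]^2
 =O(\|\bm x-\bm x'\|_2^2/k).
\end{equation}
Let $n_\pm=\|\bm x\|_2\pm\|\bm x'\|_2$ and
$\hat n_\pm=\mathcal N(\bm x)\pm\mathcal N(\bm x')$. Then
\[
 (\hat n_--n_-)\,n_+=(\hat n_-\hat n_+-n_-n_+)-\hat n_-(\hat n_+-n_+).
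\]
The first term is a centered average of $k$ copies of
$\ip{\bm\pi}{\bm x-\bm x'}\ip{\bm\pi}{\bm x+\bm x'}$. Its $L^2$ norm is
$O(\|\bm x-\bm x'\|_2\,n_+/\sqrt k)$. In the second term,
$|\hat n_-|\le\mathcal N(\bm x-\bm x')$ has $L^4$ norm $O(\|\bm x-\bm x'\|_2)$.
The factor $\hat n_+-n_+$ has $L^4$ norm $O(n_+/\sqrt k)$, because
$|\mathcal N(\bm x)-\|\bm x\|_2|\le|\mathcal N(\bm x)^2-\|\bm x\|_2^2|/\|\bm x\|_2$.
H\"older's inequality proves \eqref{eq:var}.

\emph{Its cost.} We need $\mathcal N$ of every row of $Q_t$. First form the $k$
vectors $A^T\diag(e^{\z_t/2})\bm\pi_l$. Within a family, row $(i,j)$ is supported
on one coordinate depending on $i$, one depending on $j$, and one fixed
coordinate. The product form of $\bm\pi$ therefore reduces this task to $O(1)$
products of an $M\times N$ matrix, or its transpose, with a block of $k$ columns.

Next apply $G_t^{-1}$ to these vectors by Richardson iteration, preconditioned with
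$Z_tZ_t^T$, to obtain a $q\times k$ matrix $Y$. The square of the desired value for
row $e$ is $e^{z_{t,e}}\bm a_e^TYY^T\bm a_e/k$, which involves $O(1)$ entries of
$YY^T$. A relative error $\epsilon'$ in the $G_t$-norm of the solutions changes
that value by at most $\epsilon'\sqrt{m\sigma_e}$. Logarithmically many Richardson
steps make this negligible in the bounds below. By \eqref{eq:mm}, the cost is
$O(q^2k^{\omega-2})$ times logarithmic factors.

\emph{The estimates.} Row $e$ of $Q_t$ has norm $\sqrt{\sigma_e(\z_t)}$. Let
$\eta'=\alpha\eta/100$. At time $t$, apply one sketch to both $Q_t$ and $Q_{t^-}$,
subtract the results, and take entrywise medians over $\Ot(1)$ repetitions. By
\eqref{eq:var} and a union bound over the rows, with high probability this
estimates $\sqrt{\bm\sigma(\z_t)}-\sqrt{\bm\sigma(\z_{t^-})}$ with Euclidean error
\[
 O\bigl(\|Q_t-Q_{t^-}\|_F/\sqrt k\bigr)=O\bigl(2^{\nu(t)}/\sqrt k\bigr).
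\]
Choose $k=\Ot(4^{\nu(t)}/\eta^2)$ so that the error is at most $\eta'/(1+\log_2T)$.
Add the result to the estimate stored at time $t^-$. The chain $t,t^-,\dots,0$ has
at most $1+\log_2T$ links, so we obtain $\sqrt{\bm\sigma(\z_t)}$ with Euclidean
error at most $\eta'$.

Finally, use \eqref{eq:var} with $\bm x'=0$, $k=\Ot(\eta^{-2})$ and medians. For
each $e$ this gives an interval containing $\sqrt{\sigma_e(\z_t)}$ whose endpoints
have ratio at most $1+\eta'$. Project each entry of the estimate onto its
interval. This does not increase the Euclidean error, and it makes every relative
error at most $\eta'$. Squaring gives $\hat{\bm\sigma}_t$ with the required
accuracy. The total cost follows from \eqref{eq:dyadic}.
\end{proof}

\subsection{The outer iteration}

We first show that the algorithm reaches the end of the path.

\begin{theorem}\label{thm:path}
There is a point $\y^*\in\mathcal Y$ with $\nabla F(\y^*)=U^4\bm o$. With
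probability at least $1-\varepsilon$, Algorithm~\ref{alg} uses $\Ot(\sqrt K)$ outer
iterations and $\Ot(K^{5/2})$ operations, and ends with $\y\in\mathcal Y$ and
$\hat{\bm u}$ satisfying
\[
 \|\y-\y^*\|_{H(\y^*)}+\|\hat{\bm u}-\bm u(\z(\y^*))\|_\infty\le\eta_2U^{-3}.
\]
\end{theorem}
\begin{proof}
We work on the event that Lemmas~\ref{lem:inv} and~\ref{lem:lev} succeed, each with
$\delta=\varepsilon/2$. Their hypotheses are verified inductively along the run.

\emph{Refreshing.} Suppose that
$\mix{\hat{\bm u}-\bm u(\z)}_{\bm\Omega}\lesssim\eta_2$, and that $\z$ then changes
by $\lesssim\eta_1$ in $\mix{\cdot}_{\bm\tau}$. By Lemma~\ref{lem:weights}(b),
$\hat{\bm u}$ is within $\lesssim\eta_1$ of the new fixed point. It thus lies well
inside the ball of Lemma~\ref{lem:weights}(a). Estimated scores perturb each
application of $T_{\z}$ by $O(\eta_2)$, since the averaging map $W$ has norm at
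most one. The contraction therefore restores
\begin{equation}\label{eq:fresh}
 \mix{\hat{\bm u}-\bm u(\z)}_{\bm\Omega}\lesssim\eta_2,\qquad
 \mix{\log\hat{\bm\tau}-\log\bm\tau}_{\bm\tau}\lesssim\eta_2 .
\end{equation}
Consecutive vectors $\z+(1-\alpha)J\hat{\bm u}$ passed to Lemma~\ref{lem:lev}
differ by $\lesssim\eta_1$ in the mixed norm, so its hypothesis holds. When
$\z=\z(\y)$, \eqref{eq:grad}, \eqref{eq:fresh}, Cauchy--Schwarz and
Lemma~\ref{lem:barrier}(c) give
\begin{equation}\label{eq:gerr}
 \|\widehat\nabla F(\y)-\nabla F(\y)\|_{H(\y)^{-1}}\lesssim\eta_2 .
\end{equation}

\emph{Initialization.} Put $\z^\circ=\z(\y^\circ)$, and compute
$\bm u^\circ=T_{\z^\circ}(\bm0)$ exactly. Then $\bm u^\circ$ is the fixed point for
the vector $\z^\circ-(1-\alpha)J\bm u^\circ$, and
$\|\bm u^\circ\|_\infty\le\log m$. Move from this vector to $\z^\circ$ in
$\lceil\sqrt K/\eta_1\rceil$ equal steps, refreshing after each. Since
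$\sum_e\tau_e=q$, every step has mixed norm $\lesssim\eta_1$. So \eqref{eq:fresh}
and \eqref{eq:gerr} hold at $\y^\circ$.

\emph{One outer iteration.} We maintain
\begin{equation}\label{eq:center}
 \|\nabla F(\y)-\bm\ell\|_{H(\y)^{-1}}\le\eta_1 .
\end{equation}
This holds initially by \eqref{eq:gerr}. By Lemma~\ref{lem:barrier}(b), it implies
$\|\bm\ell\|_{H^{-1}}\lesssim\sqrt K$. A multiplicative step in line 3 thus changes
$\bm\ell$ by $\lesssim\eta_2$ in this norm. The same is true of the switch, because
$H\succeq I/(4mU^2)$. After line 3, the left side of \eqref{eq:center} is at most
$2\eta_1$.

On the ball of radius $\delta_0$ from Lemma~\ref{lem:barrier}, we have
$(ZZ^T)^{-1}\lesssim\nabla^2F\lesssim(ZZ^T)^{-1}$. By strong convexity,
$F-\ip{\bm\ell}{\cdot}$ has a minimizer inside the ball, at distance
$\lesssim\eta_1$ from $\y$. With exact gradients, line 6 contracts the norm of
$(ZZ^T)^{-1}$ on this ball by a factor $1-\eta_1L^{-O(1)}$. By \eqref{eq:gerr}, the
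error in each step is $\lesssim\eta_1\eta_2$. Hence all inner iterates stay within
$\lesssim\eta_1$ of the minimizer, and the last is within $\lesssim\eta_2$. This
restores \eqref{eq:center}.

By Lemma~\ref{lem:barrier}(c), each step changes $\z(\y)$ by $\lesssim\eta_1$, as
refreshing requires. By parts (c) and (d), consecutive matrices
$H(\y,\hat{\bm u})$ in line 4 are at distance $\lesssim\eta_1$. They have the form
$G+\Gamma^T\Gamma+\nabla^2F_0$, with all three matrices computable in $O(K^2)$
operations. So Lemma~\ref{lem:inv} applies.

\emph{Cost.} The constraint functions are at least $1/2$ at $\y^\circ$, so the
initial $\bm\ell$ has Euclidean norm $U^{O(1)}$. The schedule therefore has
$\Ot(\sqrt K)$ steps. Each makes $\Ot(1)$ calls to Lemmas~\ref{lem:inv}
and~\ref{lem:lev} and does $\Ot(K^2)$ other work. The total is
$\Ot(K^\omega+K^{5/2})=\Ot(K^{5/2})$.

The minimizer in the last outer iteration is $\y^*$. With exact scores, the two
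contractions converge linearly with no error floor. So line 9 reaches the stated
accuracy at cost $\Ot(K^\omega)$.
\end{proof}

It remains to pass from the dual point to a channel.

\begin{lemma}\label{lem:primal}
Let $(D,P)$ be feasible. At $\y^*$, put $\mu_j=\Omega_j/(U^4\xi_j)$ and
$x_{ij}=\mu_je^{1-s_{ij}}$. Suppose that $|\log(\hat x_{ij}/x_{ij})|\le1/U$ for all
$i,j$, and define $\bm w$ from $\hat{\bm x}$ as in line 10. If $C_0$ is large
enough, then $\bm w$ has distortion at most $D+\varepsilon$ and perception at most
$P+\varepsilon$, and
\[
 I(\bm w)\le\Ent(\bm p)+\ip{\bm o}{\y^*}+\varepsilon/2 .
\]
\end{lemma}
\begin{proof}
\emph{Multipliers.} Let $\chi$ range over the affine constraint functions, the
functions $\xi_j$, and the arguments of the logarithms in $F_0$. All are concave
and positive on $\mathcal Y$. By \eqref{eq:zeta} and \eqref{eq:grad},
\[
 \nabla F(\y^*)=-\sum_\chi c_\chi\frac{\nabla\chi}{\chi},\qquad
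 c_\chi>0,\qquad c_{\xi_j}=\Omega_j,\qquad\sum_\chi c_\chi=O(\beta K)\le U .
\]
Put $\mu_\chi=c_\chi/(U^4\chi(\y^*))$, so that $\mu_{\xi_j}=\mu_j$. Then
\begin{equation}\label{eq:kkt}
 \bm o+\sum_\chi\mu_\chi\nabla\chi(\y^*)=\bm0,\qquad
 \sum_\chi\mu_\chi\chi(\y^*)\le U^{-3}.
\end{equation}
Pair the first equation with $\y^\circ-\y^*$. Concavity and
$\chi(\y^\circ)\ge1/2$ give
$\frac12\sum_\chi\mu_\chi\le\ip{\bm o}{\y^*-\y^\circ}+U^{-3}=O(\rho U)$.

Let $\bm k$ be the part of the sum in \eqref{eq:kkt} that comes from $\lambda>0$
and from \eqref{eq:kl} or \eqref{eq:w}. Write its components as
$\bm k=(\bm0,\bm r',-\bm p',k_\lambda,P')$, where $\bm r'$, $\bm p'$ and
$k_\lambda$ are positive. The functions $\chi$ involved are concave and
homogeneous of degree one. Hence $\ip{\bm k}{\y^*}\le U^{-3}$, and
$\ip{\bm k}{\y}\ge0$ wherever these functions are all nonnegative.

In the Wasserstein case, the multipliers of the inequalities
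$b_j-g_i+\gamma c_{ij}>0$ form a plan with marginals $\bm p'$ and $\bm r'$ and cost
at most $P'$. In the KL case, take $\lambda=0$, $\gamma=1$, $b_j=p'_j/r'_j$ and
$g_j=1+\log b_j$ in $\ip{\bm k}{\y}\ge0$. This gives
$\sum_jp'_j\log(p'_j/r'_j)\le P'$.

\emph{The residual.} Let $\bm\Delta=\bm o+\sum_{i,j}x_{ij}\bm a_{ij}+\bm k$. Its
five groups of components are
\begin{equation}\label{eq:res}
 p_i-\sum_jx_{ij},\qquad r'_j-\sum_ix_{ij},\qquad p_i-p'_i,\qquad
 \sum_{i,j}x_{ij}d_{ij}+k_\lambda-D,\qquad P'-P .
\end{equation}
By \eqref{eq:kkt}, $-\bm\Delta$ is the sum of the box terms and a nonnegative
combination of the $\bm a_{ij}$. The latter comes from the tail of $\varphi$ and
from the constraints $s_{ij}>0$. Since $s_{ij}>1$, its coefficients sum to at most
$MU^{-5}\sum_j\mu_j+U^{-3}\le2U^{-3}$. For $\y\in[-U,U]^q$, the box terms
contribute at most $U^{-3}$ to $\ip{\bm\Delta}{\y-\y^*}$. Thus
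$\ip{\bm\Delta}{\y-\y^*}\le O(\rho U^{-2})\le1/U$. Maximizing over the box gives
\[
 U\|\bm\Delta\|_1\le\ip{\bm\Delta}{\y^*}+1/U
 \le\ip{\bm o}{\y^*}+\sum_{i,j}x_{ij}(s_{ij}-1)+2/U .
\]

Put $\bar x_j=\sum_ix_{ij}$ and
$\mathcal E(\bm x)=\sum_{i,j}x_{ij}\log(x_{ij}/\bar x_j)$. Then
\[
 \sum_{i,j}x_{ij}(s_{ij}-1)+\mathcal E(\bm x)
 =\sum_j\bar x_j\log\frac{\mu_j}{\bar x_j}
 \le\sum_j(\mu_j-\bar x_j)\le\sum_j\mu_j(\xi_j+MU^{-5})\le1/U .
\]
Therefore
\begin{equation}\label{eq:pen}
 \mathcal E(\bm x)+U\|\bm\Delta\|_1\le\ip{\bm o}{\y^*}+3/U .
\end{equation}
By feasibility and Lemma~\ref{lem:dual},
$\ip{\bm o}{\y^*}\le R(D,P)-\Ent(\bm p)\le0$. By \eqref{eq:res}, the total mass of
$\bm x$ is at most $1+\|\bm\Delta\|_1$, so
$\mathcal E(\bm x)\ge-(1+\|\bm\Delta\|_1)\log M$. Now \eqref{eq:pen} yields
$\|\bm\Delta\|_1\le U^{-1/2}$.

\emph{Rounding.} Let $\vartheta=U^{-1/4}$. By \eqref{eq:res}, the matrix
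$(p_i\hat x_{ij}/\sum_k\hat x_{ik})$ is within $O(\vartheta^2)$ of $\bm x$ in the
entrywise $\ell_1$ norm. So $(p_iw_{ij})$ is within $O(\vartheta)$ of $\bm x$, and
its marginal $\bm r$ satisfies
\[
 \|\bm r-\bm r'\|_1=O(\vartheta),\qquad
 r_j\ge(1-\vartheta)r'_j+\vartheta/(2N).
\]
The distortion is at most $D+O(\rho\vartheta)$. The function $t\log t$ is
H\"older continuous with exponent $1/2$ on $[0,2]$, so
\[
 I(\bm w)\le\Ent(\bm p)+\mathcal E(\bm x)+O(K\sqrt\vartheta).
\]

In the Wasserstein case, scale down the rows and columns of the plan until its
marginals are at most $\bm p$ and $\bm r$. Then add a coupling of the missing mass,
which is $O(\vartheta)$. The resulting cost is at most $P+O(\rho\vartheta)$. In the
KL case, the lower bound on $r_j$ gives
$\sum_jp'_j\log(p'_j/r_j)\le P+O(\vartheta)$. Since
$\|\bm p-\bm p'\|_1\le\vartheta^2$ and $r_j\ge\vartheta/(2N)$, replacing $\bm p'$
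by $\bm p$ changes this sum by $O(K\vartheta)$.

All errors are $O(K\rho\,U^{-1/8})$, which is at most $\varepsilon/4$ for large
$C_0$. With \eqref{eq:pen}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Let the perception measure be the KL divergence, the TV distance or a Wasserstein
cost, and let $(D,P)$ be feasible. There is an absolute constant $C$ such that,
with probability at least $1-\varepsilon$, Algorithm~\ref{alg} uses at most
\[
 \sqrt{M+N}\,L^C\ \text{ outer iterations}\qquad\text{and}\qquad
 (M+N)^{5/2}L^C\ \text{ operations}
\]
in the model of Section~\ref{sec:rdp}, and returns a channel $\bm w$ and a number
$\underline R$ with
\[
 \sum_{i,j}p_iw_{ij}d_{ij}\le D+\varepsilon,\qquad
 d(\bm p,\bm r)\le P+\varepsilon,\qquad
 I(\bm w)-\varepsilon\le\underline R\le R(D,P).
\]
In particular, a budget of $n\ge\sqrt K\log^C(2K\rho)$ iterations permits
$\varepsilon=K\rho\exp(-(n/\sqrt K)^{1/C})$.
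\end{theorem}
\begin{proof}
The counts are those of Theorem~\ref{thm:path}. The final point lies in
$\mathcal Y$, so $\underline R\le R(D,P)$ by Lemma~\ref{lem:dual}. The accuracy in
Theorem~\ref{thm:path}, Lemma~\ref{lem:barrier}(c) and $s_{ij}=O(\rho U)$ give
$|\log(\hat x_{ij}/x_{ij})|\le1/U$. Since $\bm o=U^{-4}\nabla F(\y^*)$,
Lemma~\ref{lem:barrier}(b) gives $|\ip{\bm o}{\y-\y^*}|\le\varepsilon/2$. Now apply
Lemma~\ref{lem:primal}. The last assertion follows by solving $n=\sqrt KL^C$ for
$\varepsilon$.
\end{proof}

\begin{corollary}
Suppose we are given $\kappa\in(0,1]$ such that $(D-\kappa,P-\kappa)$ is feasible.
With probability at least $1-\varepsilon$, one can find a channel that meets both
constraints exactly and satisfies
\[
 R(D,P)\le I(\bm w)\le R(D,P)+\varepsilon .
\]
The cost is as in Theorem~\ref{thm:main}, with $L$ replaced by
$O(\log(K\rho/(\kappa\varepsilon)))$.
\end{corollary}
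\begin{proof}
Put $\varepsilon'=\kappa\varepsilon/(1+\log N)$. Mix an optimal channel for $(D,P)$
with a feasible channel for $(D-\kappa,P-\kappa)$, giving the latter weight
$\varepsilon'/\kappa$. By convexity, $(D-\varepsilon',P-\varepsilon')$ is feasible
and
\[
 R(D-\varepsilon',P-\varepsilon')\le R(D,P)+(\varepsilon'/\kappa)\log N .
\]
Apply Theorem~\ref{thm:main} to this pair with accuracy $\varepsilon'$.
\end{proof}

\begin{remark}
Suppose the alphabets coincide, $d_{ii}=c_{ii}=0$ for all $i$, and $D,P>0$. Then
the identity channel shows that $\kappa=\min\{1,D,P\}$ is admissible.
\end{remark}

\section{Conclusion}\label{sec:concl}

For the three perception measures treated in \cite{CCNW}, we have replaced an
$O(1/n)$ bound on outer iterations by a bound of $\Ot((M+N)^{5/2})$ on the whole
computation, with polylogarithmic dependence on the accuracy. The result is an
operation count in exact arithmetic. We have not analyzed rounding errors,
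optimized the logarithmic factors or run numerical experiments. The exponent $5/2$
relies on fast matrix multiplication, although the iteration count does not. For
coarse accuracy or very unequal alphabets, earlier methods may remain cheaper. It
is open whether the exponent can be lowered to that of matrix multiplication.

\begin{thebibliography}{99}\small
\bibitem{AO} J.~M. Aguirre, D.~M. Ostrovskii. Entropy-smooth convex optimization
cannot be accelerated. arXiv:2607.27476, 2026.
\bibitem{An} K.~M. Anstreicher. The volumetric barrier for convex quadratic
constraints. \emph{Math. Program.} 100, 2004.
\bibitem{Bl} R.~Blahut. Computation of channel capacity and rate-distortion
functions. \emph{IEEE Trans. Inf. Theory} 18, 1972.
\bibitem{BM} Y.~Blau, T.~Michaeli. Rethinking lossy compression: the
rate-distortion-perception tradeoff. \emph{ICML}, 2019.
\bibitem{vdB} J.~van den Brand, Y.~T. Lee, Y.~P. Liu, T.~Saranurak, A.~Sidford,
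Z.~Song, D.~Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly
linear time for dense instances. \emph{STOC}, 2021.
\bibitem{CCNW} C.~Chen, L.~Chen, X.~Niu, H.~Wu. A convergent primal-dual algorithm
for computing rate-distortion-perception functions. arXiv:2508.13486, 2025.
\bibitem{WBM} C.~Chen, X.~Niu, W.~Ye, S.~Wu, B.~Bai, W.~Chen, S.-J. Lin.
Computation of rate-distortion-perception functions with Wasserstein barycenter.
arXiv:2304.14611, 2023.
\bibitem{CK} J.~Chen, A.~Khisti. An overview of rate-distortion-perception theory.
arXiv:2609.15580, 2026.
\bibitem{Flow} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg,
S.~Sachdeva. Maximum flow and minimum-cost flow in almost-linear time.
\emph{FOCS}, 2022.
\bibitem{CB} M.~Chiang, S.~Boyd. Geometric programming duals of channel capacity
and rate distortion. \emph{IEEE Trans. Inf. Theory} 50, 2004.
\bibitem{CLS} M.~B. Cohen, Y.~T. Lee, Z.~Song. Solving linear programs in the
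current matrix multiplication time. \emph{STOC}, 2019.
\bibitem{CW} D.~Coppersmith, S.~Winograd. Matrix multiplication via arithmetic
progressions. \emph{J. Symbolic Comput.} 9, 1990.
\bibitem{GGR} R.~M. Gower, D.~Goldfarb, P.~Richt\'arik. Stochastic block BFGS:
squeezing more curvature out of data. \emph{ICML}, 2016.
\bibitem{HMT} N.~Halko, P.-G. Martinsson, J.~A. Tropp. Finding structure with
randomness: probabilistic algorithms for constructing approximate matrix
decompositions. \emph{SIAM Rev.} 53, 2011.
\bibitem{JLSW} H.~Jiang, Y.~T. Lee, Z.~Song, S.~C.-W. Wong. An improved cutting
plane method for convex optimization, convex-concave games, and its applications.
\emph{STOC}, 2020.
\bibitem{LLV} A.~Laddha, Y.~T. Lee, S.~Vempala. Strong self-concordance and
sampling. \emph{STOC}, 2020.
\bibitem{LS15} Y.~T. Lee, A.~Sidford. Efficient inverse maintenance and faster
algorithms for linear programming. \emph{FOCS}, 2015.
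\bibitem{LS19} Y.~T. Lee, A.~Sidford. Solving linear programs with
$\Ot(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.
\bibitem{LSW} Y.~T. Lee, A.~Sidford, S.~C.-W. Wong. A faster cutting plane method
and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.
\bibitem{LV} Y.~T. Lee, S.~Vempala. Tutorial on the robust interior point method.
arXiv:2108.04734, 2021.
\bibitem{MO} N.~S. Manoj, M.~Ovsiankin. The change-of-measure method, block Lewis
weights, and approximating matrix block norms. \emph{SODA}, 2025.
\bibitem{Nes} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{NN} Y.~Nesterov, A.~Nemirovskii. \emph{Interior-Point Polynomial
Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.
\bibitem{SSK} G.~Serra, P.~A. Stavrou, M.~Kountouris. Alternating minimization
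schemes for computing rate-distortion-perception functions with $f$-divergence
perception constraints. arXiv:2408.15015, 2024.
\end{thebibliography}

\end{document}
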